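\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tmu}{\tilde\mu}
\newcommand{\eem}{\epsilon_{\mathrm{embed}}}
\newcommand{\Dopt}{\Delta_{\mathrm{opt}}}

\title{SwapSim: Moving-Centroid Fine-Tuning Bounds and Optimal Sample Conversion for Domain-Adapted LLMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Similarity-weighted fine-tuning adapts a large language model (LLM) by favoring source examples whose embeddings lie near a target centroid. Even when such weights describe the domain shift correctly, their center is unknown. The standard dimension-free guarantee for estimating it from $n$ target inputs certifies only about $\sqrt n$ resampled examples as a substitute for target data. We introduce SwapSim, a one-pass selection rule with a randomly initialized, moving centroid that reads no labels. We prove two results. (1) When the shift is close to a similarity weighting, the selected source examples can replace a labeled target sample of nearly linear size, for every fine-tuning procedure and in every embedding dimension. This yields a corrected and stronger form of the HySim-LLM fine-tuning bound, including fast rates. (2) When source data are plentiful, SwapSim simulates labeled target samples with minimax optimal total variation error, up to a universal constant.
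\end{abstract}

\section{Introduction}
Specialized tasks, such as reading pharmacokinetic tables, rarely come with many annotations. One often has unannotated documents from the domain and a large annotated corpus from elsewhere. A common remedy is to embed both collections and fine-tune on the part of the corpus that resembles the domain. We ask how much labeled target data this can replace.

Jaberi-Douraki et al.\ \cite{hysim} weight each source example exponentially in its distance to the target centroid. For $n_s$ source and $n_T$ target examples, their Theorem~1 asserts
\begin{equation}\label{eq:old}
L_T(\theta_\omega)-L_T(\theta_0)\le C_1\frac{W_{\max}\delta_\chi}{\sqrt{n_s}}+C_2\eem-C_3\Dopt+O(n_T^{-1/2}).
\end{equation}
Here $W_{\max}$ bounds the weights, $\delta_\chi$ bounds the domain divergence, $\eem$ is the embedding error, and $\Dopt\le0$ is the change in weighted training loss. The right side is never negative, so it cannot certify an improvement. The inequality also fails unless the weights are tied to the actual shift (Section~\ref{sec:setup}). The natural repair is to assume that the weighting formula is approximately right for \emph{some unknown} center. Estimating that center, however, is slow in high dimension.

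SwapSim avoids this estimation problem. It adds each target embedding to a running centroid, exchanges the target example for a source example, and subtracts the embedding of the example chosen. We establish two results:
\begin{enumerate}
\item a fine-tuning bound showing that guarantees for training on genuine target examples carry over to the selected source examples, with no dependence on the embedding dimension and no model for the labels; and
\item a minimax theorem showing that, for shifts of strength $\alpha$ and plentiful source data, the best total variation error for producing $k$ labeled target examples has exact order $\min\{1,\alpha\sqrt{k/(n_T\log n_s)}\}$.
\end{enumerate}
Both results concern the joint law of the selected data. One selection therefore serves any loss and any optimizer, convex or not.

\section{Related Work}
\subsection*{Generalization under Covariate Shift}
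Cortes et al.\ \cite{cortes} analyze learning with known importance weights. For unknown weights, the closest model to ours is that of Adil and B{\l}asiok \cite{adil}, where the log density ratio lies in a kernel space. They estimate one target mean to accuracy $\varepsilon$ from $O(\varepsilon^{-8})$ examples, assuming only moment bounds on the features. Jiao et al.\ \cite{jiao} weight in a learned latent space, with rate exponents that depend on its dimension.

Faster rates are available for particular estimators. Examples are doubly robust learning \cite{leema}, debiasing of scalar functionals with an outcome model \cite{gu}, and multiaccurate prediction \cite{kim,okk}. These methods build a specific estimate or predictor from the labels. They do not produce a sample on which an arbitrary learner keeps its guarantee.

\subsection*{Resampling and Data Selection}
With known weights, rejection sampling does produce such a sample \cite{zadrozny,block}. Xie et al.\ \cite{xie} select language-model data with estimated weights. Thams et al.\ \cite{thams} justify running arbitrary tests on data resampled with estimated weights, for subsamples of size $o(\sqrt n)$.

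In our model, regularized maximum entropy estimates the target law with Kullback--Leibler error $O(\alpha/\sqrt{n_T})$ when the source law is known \cite{dudik}. Errors add over independent draws, so this certifies about $\sqrt{n_T}/\alpha$ examples. Theorem~1 certifies about $n_T/\alpha^2$ for $\alpha\ge1$, up to logarithms, without knowing the source law. To our knowledge it is the first dimension-free guarantee of nearly linear size. Our criterion is Le Cam's deficiency \cite{lecam}, which also underlies sample amplification \cite{axelrod}.

\subsection*{Herding, Exchange Samplers and Sufficiency}
Several ingredients have precedents. The centroid update is that of herding \cite{welling}, and each round runs an independence Metropolis sampler \cite{tierney}. Swapping data to cancel an unknown factor is the idea of the exchange algorithm \cite{murray}. Exact sampling with a Gaussian perturbation appears in the penalty method \cite{ceperley} and the proximal sampler \cite{lst}. Liu et al.\ \cite{lss} balance vectors with a walk that preserves a Gaussian law, and Barber and Janson \cite{barber} resample given a noisy, approximately sufficient statistic.

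Our contribution is to show that one Gaussian centroid can be reused in every round, so that the unknown shift is paid for only once, and that finite source blocks suffice.

\section{Mathematical Framework}
\subsection{Problem Setup}\label{sec:setup}
The source sample consists of $n_s$ independent examples $(x,y)$ from $P_S$. An independent target sample consists of $n_T$ independent examples from $P_T$, whose labels are never observed. Both laws are unknown. We are given a fixed embedding $\tmu:\mathcal X\to\mathbb R^d$ with $\|\tmu(x)\|\le1$. The target risk is $L_T(\theta)=\E_{P_T}\ell(f_\theta(x),y)$, and $\theta_0\in\Theta$ is the pre-trained parameter.

Spaces are standard Borel, suprema are assumed measurable, and $C$ denotes a universal constant. We write $D_2(P\|Q)=\log(1+\chi^2(P\|Q))$. This divergence is additive over products and satisfies $\KL\le D_2$.

\paragraph{Why the weights must be tied to the shift.}
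Let $P_S=P_T$ give masses $3/4$ and $1/4$ to two inputs with exact embeddings $0$ and $1$ and labels $-1/9-s$ and $1$, for a small $s>0$. Use the loss $(1+\theta y)/2$ on $\Theta=[0,1]$, with $\theta_0=0$. Use the weights $\exp(-\alpha|\mu(x)-\mu_T|)$ of \cite{hysim}, with $\alpha=2\log3$.

As the samples grow, $\mu_T\to1/4$ and the weighted minimizer is $\theta_\omega=1$, with $\Dopt\to-\sqrt3s/8$. The left side of \eqref{eq:old} is then $1/12-3s/8$, while the right side tends to $C_3\sqrt3s/8$. Thus \eqref{eq:old} fails for small $s$.

\subsection{Similarity Weights with a Moving Centroid}
For $\beta\in\mathbb R^d$, define
\[
w_\beta(x)=\frac{e^{\langle\beta,\tmu(x)\rangle}}{\E_{P_S}e^{\langle\beta,\tmu(X)\rangle}},\qquad P_\beta(dx,dy)=w_\beta(x)\,P_S(dx,dy).
\]
For unit embeddings, cosine weights with parameter $\alpha$ and any center have this form with $\|\beta\|=\alpha$. Squared Mahalanobis weights, with unknown center and matrix, have this form for the embedding $(\tmu,\tmu\otimes\tmu)/\sqrt2$. We measure the misfit of $P_\beta$ by
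\[
\kappa=\max\{D_2(P_T\|P_\beta),\,D_2(P_\beta\|P_T)\}.
\]

Embedding error is one source of misfit. Suppose $dP_T/dP_S\propto e^{\langle\beta,\mu(x)\rangle}$, where $\|\beta\|\le\alpha$ and $\|\mu(x)-\tmu(x)\|\le\eem$ for all $x$. Then
\begin{equation}\label{eq:embed}
\kappa\le\alpha^2\eem^2,\qquad w_\beta\le e^{2\alpha\eem}\,dP_T/dP_S .
\end{equation}
Indeed, either likelihood ratio $U$ between $P_T$ and $P_\beta$ has mean one and lies in an interval $[a,b]\ni1$ with $b/a=e^{2\alpha\eem}$. From $\E(U-a)(b-U)\ge0$ we get
\[
\E U^2\le a+b-ab\le\frac{(a+b)^2}{4ab}=\cosh^2(\alpha\eem)\le e^{\alpha^2\eem^2}.
\]

\paragraph{The selection rule.}
Choose $\tau>0$ and positive integers $m\le n_T$ and $M\le n_s/m$. Form $m$ disjoint blocks of $M$ source examples. For a center $c\in\mathbb R^d$, put
\[
\omega_c(x)=\exp\bigl(-\tfrac\tau2\|\tmu(x)-c\|^2\bigr).
\]
Draw $c_0\sim\mathcal N(0,\tau^{-1}I_d)$. Round $t=1,\dots,m$ has three steps.
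\begin{enumerate}
\item The $t$-th target example $Z_t'=(X_t',Y_t')$ becomes the \emph{holder}. Set $b_t=c_{t-1}+\tmu(X_t')$.
\item The examples of block $t$ are proposed in turn. A proposal with input $x'$ replaces a holder with input $x$ with probability $\min\{1,\omega_{b_t}(x')/\omega_{b_t}(x)\}$.
\item Call the final holder $\tilde Z_t=(\tilde X_t,\tilde Y_t)$. Set $c_t=b_t-\tmu(\tilde X_t)$.
\end{enumerate}
The round \emph{fails} if no proposal is accepted. Otherwise $\tilde Z_t$ is a source example, so its label is known.

Let $S_\omega$ list the final holders of the successful rounds in order. Giving these examples weight one and all other source examples weight zero, define
\[
L_S^\omega(\theta)=\frac1m\sum_{(x,y)\in S_\omega}\ell(f_\theta(x),y),\qquad
\Dopt(\theta,\theta_0)=L_S^\omega(\theta)-L_S^\omega(\theta_0).
\]
For $k\le m$, let $S_\omega^{(k)}$ list the final holders of a uniformly random set of $k$ rounds. In this list, a failed round contributes the first source example of its block.

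\subsection{Theorem 1: Moving-Centroid Fine-Tuning Bound}
{\itshape
Fix any $\beta$ with $\|\beta\|\le\alpha$ and $\kappa<\infty$, and any $\eta\in(0,1)$. Let $W,u\ge1$ satisfy
\begin{equation}\label{eq:block}
M\ge44\,Wu\,\exp\bigl(8\tau+3\sqrt{\tau u}\bigr).
\end{equation}
Define
\[
\Lambda=\frac{\alpha^2}{\tau}+m\kappa,\qquad
\zeta=e^{-u}+\E_{P_S}(w_\beta-W)_+,\qquad
r=6\Lambda+4m\zeta+12\log\frac2\eta .
\]
\begin{enumerate}
\item[(i)] Suppose $0\le\ell\le B$. With probability at least $1-\eta$, every $\theta\in\Theta$ satisfies
\[
L_T(\theta)-L_T(\theta_0)\le\Dopt(\theta,\theta_0)+2\mathfrak R_m+2B\sqrt{r/m}.
\]
Here $\mathfrak R_m=\E\sup_\theta\frac1m\sum_{i\le m}\varepsilon_i\ell(f_\theta(x_i),y_i)$ is the Rademacher complexity under $P_T$.
\item[(ii)] Take any fine-tuning procedure, possibly randomized. Call a run good or bad by any measurable criterion on its sample and output, which may depend on $P_T$. Suppose that, for each sample size $j\in[m-r,m]$, a run on $j$ independent labeled target examples is bad with probability at most $(4m)^{-r}$. Then, with probability at least $1-\eta$, we have $|S_\omega|\ge m-r$ and the run on $S_\omega$ is good.
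\item[(iii)] For every $k\le m$,
\[
\TV\bigl(\mathrm{Law}(S_\omega^{(k)}),\,P_T^{\otimes k}\bigr)\le4\sqrt{k\Lambda/m}+4k\zeta .
\]
\end{enumerate}}

The rule does not use $\beta$, $\alpha$ or $\kappa$. Explicit tuning and rates are given in Section~\ref{sec:integration}.

\paragraph{Proof.}
Let $\PP$ be the joint law of $c_0$, the data (including the unseen target labels), and the uniform variables used for acceptance. Let $\PP^*$ be the reference law in which instead
\[
c_0\sim\Gamma:=\mathcal N(\beta/\tau,\tau^{-1}I_d)\qquad\text{and}\qquad Z_t'\sim P_\beta .
\]
The same rule is run under both laws. Let $F$ be the number of failed rounds.

\medskip\noindent\emph{Step 1: the reference run is exact.}
Suppose $(c_{t-1},Z_t')\sim\Gamma\otimes P_\beta$. With respect to Lebesgue measure times $P_S$, the pair $(b_t,Z_t')$ has density proportional to
\[
\exp\Bigl(-\frac\tau2\bigl\|b-\tmu(x)-\beta/\tau\bigr\|^2+\langle\beta,\tmu(x)\rangle\Bigr)
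=e^{\langle\beta,b\rangle-\|\beta\|^2/(2\tau)}\,\omega_b(x).
\]
Given $b_t=b$, the holder therefore has law proportional to $\omega_bP_S$, whatever $\beta$ is. Each proposal preserves this law, because the measure of accepted moves, $\min\{\omega_b(x),\omega_b(x')\}P_S(dz)P_S(dz')$, is symmetric. Hence $(b_t,\tilde Z_t)$ has the same law as $(b_t,Z_t')$. Subtracting the holder's embedding from $b_t$ gives
\[
(c_t,\tilde Z_t)\sim\Gamma\otimes P_\beta .
\]
Later rounds depend only on $c_t$ and fresh randomness. By induction, under $\PP^*$,
\begin{equation}\label{eq:exact}
\tilde Z_t\sim P_\beta\ \text{ is independent of }\ (c_t,\tilde Z_{t+1},c_{t+1},\tilde Z_{t+2},\dots).
\end{equation}
In particular $\tilde Z=(\tilde Z_1,\dots,\tilde Z_m)$ has law $P_\beta^{\otimes m}$ under $\PP^*$.

\medskip\noindent\emph{Step 2: the actual run is close to the reference run.}
The Gaussian shift contributes $\|\beta\|^2/\tau$ to $D_2$, and each target example contributes at most $\kappa$. Thus
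\begin{equation}\label{eq:div}
\KL(\PP\|\PP^*)\le D_2(\PP\|\PP^*)\le\Lambda .
\end{equation}
For any set $E$ of samples, two applications of Cauchy--Schwarz give
\[
\PP(\tilde Z\in E)\le e^{\Lambda/2}P_\beta^{\otimes m}(E)^{1/2}\le e^{3\Lambda/4}P_T^{\otimes m}(E)^{1/4}.
\]
By the definition of $r$, it follows that
\begin{equation}\label{eq:transfer}
P_T^{\otimes m}(E)\le e^{-r/2}\quad\Longrightarrow\quad\PP(\tilde Z\in E)\le\eta/2 .
\end{equation}
The same holds for events that also involve an independent random seed.

It remains to control $F$. Steps 3 and 4 show that every law $\QQ$ on the same space satisfies
\begin{equation}\label{eq:fail}
\E_\QQ F\le6\,\KL(\QQ\|\PP^*)+4m\zeta .
\end{equation}
The idea is that inputs which are hard to replace get selected unusually often, and \eqref{eq:exact} limits how often that can happen.

\medskip\noindent\emph{Step 3: two estimates for one round.}
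Put $\lambda=e^{2\tau}$ and $e_W=\E_{P_S}(w_\beta-W)_+$. Define the replacement probability and its sublevel sets by
\[
A_c(x)=\E_{X\sim P_S}\min\{1,\omega_c(X)/\omega_c(x)\},\qquad H(c,a)=\{x:A_c(x)\le a\}.
\]
Moving $c$ by at most one changes $\log(\omega_c(x')/\omega_c(x))$ by at most $2\tau$. It therefore changes $A_c(x)$ by a factor of at most $\lambda$. Since $b_t$ is within distance one of both $c_{t-1}$ and $c_t$,
\begin{equation}\label{eq:nest}
H(c_{t-1},a)\subseteq H(b_t,\lambda a)\subseteq H(c_t,\lambda^2a).
\end{equation}
Let $\mathcal F_t$ be generated by $c_0$ and the variables of rounds $1,\dots,t$. If $X_t'\notin H(c_{t-1},a)$, then $A_{b_t}(X_t')>a/\lambda$. This gives the first estimate:
\begin{equation}\label{eq:one}
\PP^*(\text{round $t$ fails}\mid\mathcal F_{t-1})\le P_\beta(H(c_{t-1},a))+e^{-Ma/\lambda}.
\end{equation}

For the second estimate, assume $1/M\le a\le1/(2\lambda)$ and condition on $\mathcal F_{t-1}$ and $Z_t'$. Write $H=H(b_t,\lambda a)$ and $p=P_S(H)$. The quantity $A_{b_t}(x)$ is a nonincreasing function of $\omega_{b_t}(x)$, so every point of $H$ outweighs every point outside $H$. A holder outside $H$ therefore moves into $H$ with probability $p$ at each proposal. A holder in $H$ is replaced with probability at most $\lambda a$.

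Moreover $p\le\lambda a$. To see this, note that $P_S\{\omega_{b_t}\ge\omega_{b_t}(x)\}\le A_{b_t}(x)\le\lambda a$ for $x\in H$. Now take a point of least weight in $H$, or let $\omega_{b_t}(x)$ decrease to its infimum over $H$.

Let $\pi_i$ be the probability that the holder lies in $H$ after $i$ proposals. Then
\[
\pi_{i+1}\ge(1-\lambda a)\pi_i+p(1-\pi_i)\ge p+(1-2\lambda a)\pi_i ,
\]
and so
\[
\pi_M\ge p\,\frac{1-(1-2\lambda a)^M}{2\lambda a}\ge\frac p{4\lambda a}.
\]
Combining this with \eqref{eq:nest} and $P_\beta(\cdot)\le WP_S(\cdot)+e_W$ yields
\begin{equation}\label{eq:two}
P_\beta(H(c_{t-1},a))\le e_W+4\lambda aW\;\PP^*\bigl(\tilde X_t\in H(c_t,\lambda^2a)\mid\mathcal F_{t-1}\bigr).
\end{equation}

\medskip\noindent\emph{Step 4: proof of \eqref{eq:fail}.}
We may assume $K=\KL(\QQ\|\PP^*)<\infty$. Let $J=\lceil\sqrt{u/(2\tau)}\rceil$. For the analysis only, append $J$ rounds with fresh reference data to both laws. This does not change $K$.

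Let $\phi_t$ be the $\QQ$-expected KL divergence between the conditional laws, under $\QQ$ and $\PP^*$, of the variables of round $t$ given $\mathcal F_{t-1}$. Let
\[
\psi_t=\E_\QQ\KL\bigl(\QQ(\tilde Z_t\in\cdot\mid c_t)\,\|\,P_\beta\bigr).
\]
The chain rule in forward time gives $\sum_t\phi_t\le K$. Next apply the chain rule in the reverse order $c_{m+J},\tilde Z_{m+J},\dots,c_1,\tilde Z_1$. By \eqref{eq:exact}, the reference conditional law of $\tilde Z_t$ in this order is $P_\beta$. By convexity, the corresponding term is at least $\psi_t$. Hence $\sum_t\psi_t\le K$ as well.

For probability measures $P,Q$ and an event $E$, the Hellinger bound gives $(\sqrt{P(E)}-\sqrt{Q(E)})^2\le\KL(P\|Q)$. Therefore
\begin{equation}\label{eq:hell}
P(E)\le2Q(E)+2\KL(P\|Q),\qquad Q(E)\le2P(E)+2\KL(P\|Q).
\end{equation}
Put $q_t(a)=\E_\QQ P_\beta(H(c_t,a))$ and $E_t=\{\tilde X_t\in H(c_t,\lambda^2a)\}$. Apply \eqref{eq:hell} first given $\mathcal F_{t-1}$ and then given $c_t$:
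\[
\E_\QQ\PP^*(E_t\mid\mathcal F_{t-1})\le2\QQ(E_t)+2\phi_t\le4q_t(\lambda^2a)+4\psi_t+2\phi_t .
\]
With \eqref{eq:two}, this gives the recursion
\begin{equation}\label{eq:rec}
q_{t-1}(a)\le e_W+16\lambda aW\bigl(q_t(\lambda^2a)+\phi_t+\psi_t\bigr).
\end{equation}

Set $a_j=\lambda^{-2j-1}/(16eW)$ for $0\le j\le J$. Since $\lambda^{2J+2}\le\exp(8\tau+\sqrt{8\tau u})$, condition \eqref{eq:block} gives $Ma_J/\lambda\ge u$. In particular every $a_j$ lies in $[1/M,1/(2\lambda)]$. Let
\[
v_j=\sum_{t=0}^{m-1}q_{t+J-j}(a_j).
\]
Then $v_0\le m$, and summing \eqref{eq:rec} over $t$ shows
\[
v_j\le me_W+e^{-1-4\tau j}(v_{j-1}+2K)\qquad(1\le j\le J).
\]
Unrolling this inequality,
\[
v_J\le me^{-2\tau J^2}+\frac{me_W+2K/e}{1-1/e}\le me^{-u}+2me_W+2K .
\]
Finally, \eqref{eq:one} at $a=a_J$ and \eqref{eq:hell} give
\[
\E_\QQ F\le2(v_J+me^{-u})+2K\le4m\zeta+6K ,
\]
which is \eqref{eq:fail}.

\medskip\noindent\emph{Step 5: the three conclusions.}
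Suppose $p_0=\PP(F>r)$ is positive, and let $\QQ=\PP(\cdot\mid F>r)$. By \eqref{eq:div},
\[
\KL(\QQ\|\PP^*)\le D_2(\QQ\|\PP^*)\le\Lambda+2\log(1/p_0).
\]
Then \eqref{eq:fail} gives $r\le6\Lambda+12\log(1/p_0)+4m\zeta$. We conclude that
\begin{equation}\label{eq:tail}
\PP(F>r)\le\eta/2 .
\end{equation}

For (i), let $h_\theta(x,y)=\ell(f_\theta(x),y)-\ell(f_{\theta_0}(x),y)\in[-B,B]$. By symmetrization and McDiarmid's inequality, an independent target sample $Z_1,\dots,Z_m$ satisfies
\[
\sup_\theta\Bigl(\E_{P_T}h_\theta-\frac1m\sum_th_\theta(Z_t)\Bigr)\le2\mathfrak R_m+B\sqrt{r/m}
\]
except with probability $e^{-r/2}$. By \eqref{eq:transfer}, $\tilde Z$ satisfies the same bound except with probability $\eta/2$. Deleting the terms of the failed rounds changes the average by at most $BF/m$. If $r\le m$, then \eqref{eq:tail} and $r/m\le\sqrt{r/m}$ finish the proof. If $r>m$, the claim follows from $|h_\theta|\le B$.

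For (ii), let $E$ be the event that the procedure, with a given seed, has a bad run on some subsequence obtained by deleting at most $r$ of $m$ examples. There are at most $(m+1)^r$ deletion patterns. Under independent target sampling, $E$ therefore has probability at most $(m+1)^r(4m)^{-r}\le2^{-r}\le e^{-r/2}$. When $F\le r$, the list $S_\omega$ is such a subsequence of $\tilde Z$. Now apply \eqref{eq:transfer} and \eqref{eq:tail}.

For (iii), let $\xi_t=\E\,\KL(\PP(\tilde Z_t\in\cdot\mid\tilde Z_1,\dots,\tilde Z_{t-1})\|P_\beta)$. Step 1, \eqref{eq:div} and data processing give $\sum_t\xi_t\le\Lambda$. For a set $I$ of $k$ rounds, the chain rule and convexity give
\[
\KL\bigl(\mathrm{Law}(\tilde Z_I)\,\|\,P_\beta^{\otimes k}\bigr)\le\sum_{t\in I}\xi_t .
\]
The average of the right side over $I$ is at most $k\Lambda/m$. Also $\KL(P_\beta^{\otimes k}\|P_T^{\otimes k})\le k\kappa\le k\Lambda/m$. By \eqref{eq:fail} with $\QQ=\PP$, a random $I$ contains a failed round with probability at most $6k\Lambda/m+4k\zeta$. Pinsker's inequality now bounds the distance in (iii) by
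\[
\sqrt{2k\Lambda/m}+6k\Lambda/m+4k\zeta .
\]
This implies (iii) when $k\Lambda/m\le1/16$. Otherwise (iii) is trivial. \hfill$\square$

\medskip
Larger source blocks permit a larger $\tau$, which reduces $\Lambda$. Condition \eqref{eq:block} allows only a logarithmic gain of this kind. The next theorem shows that no method gains more.

\subsection{Theorem 2: Minimax Rate of Sample Conversion}
A \emph{simulator} is any randomized map from the labeled source sample and the target inputs to $k$ labeled examples. It may read source labels, repeat examples, or invent new ones. Define
\[
\mathfrak D=\sup_{\mathcal X,\mathcal Y,d,\tmu}\ \inf_{\text{simulators}}\ \sup_{P_S,P_T}\ \TV\bigl(\mathrm{Law}(\text{output}),P_T^{\otimes k}\bigr).
\]
The last supremum is over pairs with $\chi^2(P_T\|P_S)\le1$ and $P_T=P_\beta$ for some $\|\beta\|\le\alpha$.

\medskip
{\itshape
If $\alpha\ge1$, $1\le k\le n_T$ and $n_s\ge n_T^3$, then, up to universal constant factors,
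\[
\mathfrak D\asymp\min\Bigl\{1,\ \alpha\sqrt{\frac{k}{n_T\log(2n_s)}}\Bigr\}.
\]
SwapSim attains the upper bound. The lower bound holds for all $\alpha>0$ and all $n_s\ge1$.}

\paragraph{Proof.}
\emph{Upper bound.} If $n_s$ is below a universal constant, the stated rate is bounded away from zero and there is nothing to prove. Otherwise take
\[
m=n_T,\quad M=\lfloor n_s/n_T\rfloor\ge n_s^{2/3}/2,\quad W=\sqrt{n_s},\quad u=\log n_s,\quad\tau=u/1000 .
\]
Then $8\tau+3\sqrt{\tau u}\le u/9$, so \eqref{eq:block} holds for large $n_s$. Since $(w-W)_+\le w^2/(4W)$ and $\E_{P_S}w_\beta^2\le2$, we have $\zeta\le2/\sqrt{n_s}$. Hence $k\zeta\le2n_s^{-1/6}\sqrt{k/n_T}$. Theorem~1(iii) with $\kappa=0$ gives the claim.

\medskip\noindent\emph{Lower bound: construction.} Put
\[
d=\lceil10^6n_T\log(2n_s)\rceil,\qquad s=\tfrac12\min\{1,\alpha\sqrt{k/d}\},\qquad\gamma=s/\sqrt{kd}.
\]
Let $\mathcal X=\{\pm1\}^d$ and $\tmu(x)=x/\sqrt d$. Draw a sign vector $\sigma\in\{\pm1\}^d$ and a labeling function $g:\mathcal X\to\{\pm1\}$ uniformly and independently. Source inputs are uniform. Target inputs have independent coordinates with means $\gamma\sigma_j$. In both domains $y=g(x)$.

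Then $P_T=P_\beta$ for $\beta=\sqrt d\,\mathrm{artanh}(\gamma)\,\sigma$, and $\|\beta\|\le2d\gamma\le\alpha$. Also $\chi^2(P_T\|P_S)=(1+\gamma^2)^d-1\le e^{1/4}-1$. So every such pair is admissible.

Suppose a simulator has error at most $\Delta$ for all $(\sigma,g)$. Let $N$ be the event that it outputs an input absent from the source sample. Given $N$, the first such input is mislabeled with probability $1/2$. Mislabeling has probability zero under $P_T^{\otimes k}$, so $\Pr(N)\le2\Delta$.

For inputs $x^{(1)},\dots,x^{(k)}$, put $t=(kd)^{-1/2}\sum_lx^{(l)}$, so that $|t_j|\le\sqrt{k/d}\le1$. We use the test function
\[
\Phi=\mathrm{Im}\prod_{j=1}^d\frac{1+\mathrm i\sigma_jt_j}{1+t_j^2}\in[-1,1].
\]

\medskip\noindent\emph{The test on genuine target data.}
The variables $\sigma_jt_j$ are independent copies of a variable $V$ with $|V|\le1$, $\E V=s/d$ and $\E V^2\le2/d$. Also $\Pr(V=v)\ge\Pr(V=-v)$ for $v>0$. These facts give
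\[
1-\frac2d\le\E\frac1{1+V^2}\le1,\qquad\frac s{2d}\le\E\frac V{1+V^2}\le\frac sd .
\]
The expected product thus has modulus at least $(1-2/d)^d\ge1/12$ and argument in $[s/3,3s/2]$. Hence $\E\Phi\ge s/60$.

\medskip\noindent\emph{The test on simulated data.}
Let $U_j$ be the sum of coordinate $j$ over the target inputs. Given the data and the simulator's output, the signs $\sigma_j$ are independent with means $h_j=\tanh(U_j\,\mathrm{artanh}\,\gamma)$. These satisfy
\[
|h_j|\le\min\{1,2\gamma n_T\},\qquad\E\|h\|^2\le4\gamma^2d\,(n_T+\gamma^2n_T^2)\le8\gamma^2d\,n_T .
\]
The conditional mean of $\Phi$ is $\mathrm{Im}\prod_j(1+\mathrm ih_jt_j)/(1+t_j^2)$. This product has modulus at most $e^{-\|t\|^2/4}$ and argument $\sum_j\arctan(h_jt_j)$. Using $|\arctan y-y|\le|y|^3/3$, we bound the absolute conditional mean by
\[
|\langle h,t\rangle|+\tfrac13\|t\|^2e^{-\|t\|^2/4}\max_j|h_jt_j|\le|\langle h,t\rangle|+\frac{s\,n_T}d .
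\]
Outside $N$ we have $|\langle h,t\rangle|\le\sqrt{k/d}\,\max_{i\le n_s}|\langle h,x_i\rangle|$, where the $x_i$ are the source inputs. They are uniform and independent of $h$. By the sub-Gaussian maximal inequality, the maximum has mean at most $\sqrt{2\log(2n_s)}\,\E\|h\|$. Therefore, on simulated data,
\[
\E\Phi\le\Pr(N)+4s\sqrt{\frac{n_T\log(2n_s)}d}+\frac{s\,n_T}d\le2\Delta+\frac s{120}.
\]
The genuine and simulated means of $\Phi$ differ by at most $2\Delta$. Thus $\Delta\ge s/480$, which is the stated order. \hfill$\square$

\subsection{Integration into Fine-Tuning}\label{sec:integration}
We now express Theorem~1 in the parameters of \eqref{eq:old}. Assume the setting of \eqref{eq:embed}, with $\alpha\eem\le1$ and $dP_T/dP_S\le W_{\max}$. Take
\[
u=\log(en_T),\quad\tau=\frac1{9u},\quad W=e^2W_{\max},\quad M=\lceil300Wu\rceil,\quad m=\min\{n_T,\lfloor n_s/M\rfloor\},
\]
and suppose $n_s\ge M$. Then \eqref{eq:block} holds and $m\zeta\le1$. Consequently $r/m\le C\mathcal E$, where
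\[
\mathcal E=\Bigl(\alpha^2u+\log\frac2\eta\Bigr)\Bigl(\frac{W_{\max}\,u}{n_s}+\frac1{n_T}\Bigr)+\alpha^2\eem^2 .
\]
Each of the next three bounds holds with probability at least $1-\eta$. For the last two we assume $r\le m/2$.

\paragraph{Bounded losses.}
By Theorem~1(i), the output $\theta_\omega$ of any optimizer satisfies
\[
L_T(\theta_\omega)-L_T(\theta_0)\le\Dopt(\theta_\omega,\theta_0)+2\mathfrak R_m+CB\sqrt{\mathcal E}.
\]
A decrease in training loss now lowers the bound, and $W_{\max}$ enters through its square root. The term $2\mathfrak R_m$ is the one incurred by $m$ genuine target examples.

\paragraph{Convex losses.}
Let the loss be convex and $L$-Lipschitz in $\theta$ on a closed convex set $\Theta$ within distance $\rho$ of $\theta_0$. On $j$ independent examples, averaged projected stochastic gradient descent (SGD) has excess risk at most $CL\rho\sqrt{x/j}$ with probability $1-e^{-x}$, for $x\ge1$ \cite{nemirovski}. Apply Theorem~1(ii) with $x=r\log(4m)$. The same algorithm run on $S_\omega$ satisfies
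\[
L_T(\theta_\omega)-\min_\Theta L_T\le CL\rho\sqrt{u\,\mathcal E}.
\]
Neither the number of parameters nor the embedding dimension appears.

\paragraph{Strongly convex losses.}
If the loss is also $\nu$-strongly convex, suffix-averaged SGD on $j$ independent examples has excess risk at most $CL^2x/(\nu j)$ with probability $1-e^{-x}$, for $x\ge1$ \cite{harvey}. On $S_\omega$ it therefore satisfies
\[
L_T(\theta_\omega)-\min_\Theta L_T\le CL^2u\,\mathcal E/\nu .
\]
Up to logarithms, the sample sizes now enter as $W_{\max}/n_s+1/n_T$, and the embedding error is squared.

\paragraph{Unbounded ratios.}
Suppose that only $\chi^2(P_T\|P_S)\le\delta_\chi^2$ is known, and take $W=(1+\delta_\chi^2)n_T$ instead. By \eqref{eq:embed} and $(w-W)_+\le w^2/(4W)$, we still have $m\zeta\le C$. If $n_s\ge C(1+\delta_\chi^2)n_T^2u$, then $m=n_T$, and all three bounds hold with the term $W_{\max}u/n_s$ deleted from $\mathcal E$.

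\section{Algorithmic Implementation}
\subsection*{Algorithm 1: SwapSim Selection and Fine-Tuning}
Given the embeddings, selection takes $O(mMd)\le O(n_sd)$ arithmetic operations. Apart from its output, it stores only the centroid and the current holder.

\begin{algorithm}[H]
\caption{SwapSim Selection and Fine-Tuning}
\begin{algorithmic}[1]
\REQUIRE Source blocks $1,\dots,m$ of size $M$, target inputs $x_1',\dots,x_m'$, embedding $\tmu$, parameter $\tau$, pre-trained $\theta_0$
\ENSURE Fine-tuned parameter $\theta_\omega$
\STATE Draw $c\sim\mathcal N(0,\tau^{-1}I_d)$ and let $S_\omega$ be the empty list.
\FOR{$t=1,\dots,m$}
\STATE Set $x\leftarrow x_t'$ and $c\leftarrow c+\tmu(x)$.
\FOR{each example $(x_i,y_i)$ in block $t$}
\STATE With probability $\min\{1,\omega_c(x_i)/\omega_c(x)\}$, accept it and set $x\leftarrow x_i$.
\ENDFOR
\STATE Append the last example accepted in this round, if any, to $S_\omega$.
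\STATE Set $c\leftarrow c-\tmu(x)$.
\ENDFOR
\STATE Run any fine-tuning procedure on $S_\omega$, starting from $\theta_0$.
\end{algorithmic}
\end{algorithm}

A preliminary guess $\beta_0$, such as a scaled centroid of held-out target inputs, can serve as a warm start. Drawing $c_0$ with mean $\beta_0/\tau$ changes only Step 2 of the proof, and replaces $\alpha^2/\tau$ in $\Lambda$ by $\|\beta-\beta_0\|^2/\tau$.

\section{Future Work}
\subsection{Limited Source Data}
Theorem~2 determines the conversion error when $n_s\ge n_T^3$. When $n_s$ is comparable to $W_{\max}n_T$ or smaller, we have not determined the optimal logarithmic factors or the optimal dependence on $\alpha$. The theorem also concerns simulation of a whole sample, so an individual learning task may admit a smaller error.

\subsection{Other Weight Families and Experiments}
The cancellation in Step 1 requires a log-weight that is linear in known features. Mixtures of prototypes and unsquared distances are covered only through the misfit $\kappa$. We report no experiments, and the size of $\kappa$ for real biomedical corpora remains to be measured.

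\section{Conclusion}
A moving centroid turns similarity weighting into a method for generating labeled target data from a source corpus. The unknown shift costs one Gaussian change of measure, regardless of the embedding dimension and the number of examples selected. Guarantees for training on target data, including dimension-free and fast rates, then carry over to the selected examples. With plentiful source data, no simulator improves on the resulting conversion error by more than a constant factor.

\end{document}
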